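\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]

\newcommand{\ud}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}^{(H,\beta)}}
\numberwithin{equation}{section}

\begin{document}
\title{\textbf{Optimal small deviation bounds for a class of Gaussian processes with dependent drift}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $\Pro(\|y\|\le\epsilon)$ for $y_t=X_t+\int_0^ta_s\ud s$, where $a$ may depend on $X$ in any way. We strengthen the general inequality of Azmoodeh and Viitasaari, and we determine the worst-case rate on their Gaussian class $\X$ for all $0<H\le\beta<1$. On $[0,1]$, for a large enough class constant and for drifts bounded by a small multiple of $\epsilon^{1-1/\beta}$, the optimal exponent in the supremum norm is
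\[
\gamma=\frac{1-\beta}{\beta\max\{1-H,\,1/4\}}.
\]
We also find the exact logarithmic corrections, which appear when $H\ge3/4$, and the corresponding rates in H\"older and $L^p$ norms. The bounds are attained, up to constants in the exponent, by processes with stationary increments and discrete spectrum. In particular, for $\beta=H$ the rate $\epsilon^{-1/H}$ of fractional Brownian motion holds throughout the class if and only if $H<3/4$.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview and motivation}
The small deviation problem asks how fast $\Pro(\|y\|\le\epsilon)$ decays as $\epsilon\to0$; see the surveys \cite{LS,Lif}. For Gaussian processes it was tied to metric entropy by Kuelbs and Li \cite{KL}, and Mourtada \cite{Mo} has recently given a two-sided characterization by covering numbers and local widths of an associated convex body. These quantities are hard to read off from a covariance function. Moreover, an example of Lifshits (see \cite{Lif} and \cite[Section 4.2]{LS}) shows that two-sided power bounds on the incremental variance $\sigma^2(s,t)=\E(X_t-X_s)^2$ do not force the expected decay.

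Azmoodeh and Viitasaari \cite{AV} considered processes
\begin{equation}\label{eq:y}
y_t=X_t+\int_0^ta_s\ud s,\qquad t\in[0,T],\qquad X_0=0,
\end{equation}
with no assumption on the dependence between $X$ and $a$. Let $|\mathbf X|_p$ be the $\ell^p$ norm of $N$ consecutive increments of $X$ of length $\delta$. Their main theorem \cite[Theorem 2.1]{AV} says that, if $N\delta\le T$ and $4N^{1/p}\epsilon\le I$, then
\begin{equation}\label{eq:AV}
\Pro(\|y\|_\infty\le\epsilon)\le\Pro\Big(\big||\mathbf X|_p-I\big|\ge \frac I4\Big)+\Pro\Big(\|a\|_\infty\ge\frac{I}{4\delta N^{1/p}}\Big).
\end{equation}
Its principal application is to the class $\X$ of centered Gaussian processes with
\[
|t-s|^{2\beta}\lesssim\sigma^2(s,t)\lesssim|t-s|^{2H},\qquad|\partial_s\partial_t\sigma^2(s,t)|\lesssim|t-s|^{2H-2}.
\]
There the first term of \eqref{eq:AV} is bounded by $C\exp(-c\epsilon^{-\gamma_0})$, where $\gamma_0=(1+2H-2\beta)/\beta$ for $H<1/2$ and $\gamma_0=(2-2\beta)/\beta$ for $H>1/2$ \cite[Theorem 3.4]{AV}.

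Two other results are close to this one, both for $a=0$ and the supremum norm. The first is the inequality \cite[Theorem 4.4]{LS}, which involves the sum of the squared covariances of the increments; see also Kuelbs, Li and Shao \cite{KLS}. Applied to $\X$, it gives the exponent $(1+4H-4\beta)/\beta$ for $H<3/4$ and $(4-4\beta)/\beta$ for $H\ge3/4$, with the loss of a factor $\log(1/\epsilon)$ at $H=3/4$. The second is due to Mishura and Shevchenko \cite{MS}. They replace the derivative bound by a sign condition on the correlations, and obtain exponents not exceeding $\gamma_0$. When $\beta=H<3/4$, fractional Brownian motion shows that the best of these bounds is sharp. We shall see that in every other case none of them is.

\subsection{Main results and advantages}
Write $\X_K$ for the processes satisfying the above estimates with constant $K$ (Definition \ref{def:class}), and put
\[
\gamma=\frac{1-\beta}{\beta\max\{1-H,\,1/4\}}.
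\]
Theorems \ref{thm:upper} and \ref{thm:lower} contain the following statement.

\begin{thm}\label{thm:intro}
Let $T=1$, $0<H\le\beta<1$ and $K\ge K_0(H,\beta)$. Let $\|\cdot\|$ be the supremum norm or an $L^p$ norm, $1\le p<\infty$. There is $c>0$ such that, as $\epsilon\to0$, the quantity
\[
-\log\ \sup\Big\{\Pro(\|y\|\le\epsilon):\ X\in\X_K,\ \|a\|\le c\,\epsilon^{1-1/\beta}\text{ a.s.}\Big\}
\]
lies between two positive constant multiples of the entry in the table.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c}
 &\text{supremum norm}&L^p\text{ norm}\\ \hline
H<3/4&\epsilon^{-\gamma}&\epsilon^{-\gamma}\\
H=3/4&\epsilon^{-\gamma}(\log\log\frac1\epsilon)^{\gamma/2}/\log\frac1\epsilon&\epsilon^{-\gamma}/\log\frac1\epsilon\\
H>3/4&\epsilon^{-\gamma}(\log\frac1\epsilon)^{\gamma/2}&\epsilon^{-\gamma}
\end{array}
\]
\end{thm}

This improves on the earlier work in three ways. Firstly, $\gamma>\gamma_0$ unless $\beta=H<1/2$. Even for $a=0$, the supremum norm bound is stronger than all those quoted above: by a power of $\epsilon$ when $H<3/4$ and $\beta>H$, and by an unbounded logarithmic factor when $H\ge3/4$. No choice of parameters in \eqref{eq:AV} reaches our exponent when $\beta=H>1/2$ (Example \ref{ex:limit}). Secondly, the exponent $\gamma$ survives when both $y$ and $a$ are measured only in $L^1$, and the power $1-1/\beta$ in the size of the drift is best possible (Example \ref{ex:drift}). Thirdly, we construct processes showing that the rates cannot be improved on the class. For $H\ge3/4$ the extremal process depends on $\epsilon$, but any improvement by a factor tending to infinity already fails for some fixed process.

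The upper bounds come from two changes to the scheme of \cite{AV}. We leave gaps between the sampled increments, and we estimate only the lower tail of their norm.

\subsection{Plan}
Section \ref{sec:main} contains the general inequalities and two lower tail estimates for Gaussian vectors. In Section \ref{sec:gauss} we prove the bounds for $\X$ and their optimality. Section \ref{sec:app} gives an application to equations with additive noise.

\section{Main results: general approach}\label{sec:main}

The processes $X$ and $a$ in \eqref{eq:y} are jointly measurable on a complete probability space, and $a$ has integrable paths. We write
\[
\|f\|_{(0)}=\|f\|_\infty,\quad\|f\|_{(\alpha)}=\sup_{s\ne t}\frac{|f(t)-f(s)|}{|t-s|^\alpha},\quad\|f\|_{L^p}^p=\frac1T\int_0^T|f(t)|^p\ud t,
\]
where $0<\alpha<1$ in the middle formula. For $z\in\R^n$ let $|z|_\infty=\max_i|z_i|$ and $\langle z\rangle=n^{-1}\sum_i|z_i|$. Given $n\in\mathbb N$, a length $\delta>0$ and a spacing $\ell\ge\delta$, set
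\[
\mathbf X^s=\big(X_{s+i\ell+\delta}-X_{s+i\ell}\big)_{i=0}^{n-1}.
\]

\subsection{Small deviation in the supremum and H\"older norms}
The first reduction is an elementary variant of the argument in \cite{AV}.

\begin{thm}\label{thm:gen1}
Let $0\le\alpha<1$, $\epsilon,d>0$ and $n\ell\le T$. For arbitrary $X$ and $a$,
\[
\Pro\big(\|y\|_{(\alpha)}\le\epsilon,\ \|a\|_\infty\le d\big)\le\Pro\big(|\mathbf X^0|_\infty\le2\epsilon\delta^\alpha+d\delta\big).
\]
\end{thm}

\begin{rmk}
This contains \eqref{eq:AV}. Take $\alpha=0$, $n=N$, $\ell=\delta$ and $d=I/(4\delta N^{1/p})$. Then $2\epsilon+d\delta\le\frac34IN^{-1/p}$, so the event on the right implies $|\mathbf X|_p\le\frac34I$.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:gen1}]
Apply, at each point $t=i\ell$, the inequality
\begin{equation}\label{eq:incr}
|X_{t+\delta}-X_t|\le|y_{t+\delta}-y_t|+\int_t^{t+\delta}|a_r|\ud r.
\end{equation}
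On the event in question its right side is at most $2\epsilon\delta^\alpha+d\delta$.
\end{proof}

\subsection{Small deviation in integral norms}
Averaging over the position of the grid lets us weaken both norms to $L^1$.

\begin{thm}\label{thm:gen2}
Let $\epsilon,d>0$ and $n\ell+\delta\le T\le2n\ell$. For arbitrary $X$ and $a$,
\[
\Pro\big(\|y\|_{L^1}\le\epsilon,\ \|a\|_{L^1}\le d\big)\le2\sup_{0\le s\le\ell}\Pro\big(\langle\mathbf X^s\rangle\le4(2\epsilon+d\delta)\big).
\]
\end{thm}

\begin{proof}
On the event on the left, integration of \eqref{eq:incr} gives
\[
\frac1\ell\int_0^\ell\langle\mathbf X^s\rangle\ud s=\frac1{n\ell}\int_0^{n\ell}|X_{t+\delta}-X_t|\ud t\le\frac T{n\ell}(2\epsilon+d\delta)\le2(2\epsilon+d\delta).
\]
Hence $\langle\mathbf X^s\rangle\le4(2\epsilon+d\delta)$ for a set of $s\in[0,\ell]$ of measure at least $\ell/2$. Fubini's theorem finishes the proof.
\end{proof}

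\subsection{Lower tails in place of two-sided concentration}
Let $\mu$ be a centered Gaussian measure on $\R^n$ with covariance $\Gamma$, and let $B,B'$ be closed symmetric convex sets. We use Anderson's inequality $\mu(B+z)\le\mu(B)$ and the Cameron--Martin bound
\begin{equation}\label{eq:CM}
\mu(B+\Gamma z)\ge e^{-z^\top\Gamma z/2}\mu(B).
\end{equation}
We also use the bound $\Pro(f\le\E f-h)\le e^{-h^2/(2L^2)}$ for an $L$-Lipschitz function $f$ of a standard Gaussian vector. For these facts see \cite{LS}. In Section \ref{sec:gauss} we need Royen's correlation inequality $\mu(B\cap B')\ge\mu(B)\mu(B')$ \cite{Ro}.

In this subsection $Z$ is a centered Gaussian vector in $\R^n$ with covariance $\Gamma$ and $\Gamma_{ii}=1$. The first estimate is an $\ell^1$ counterpart of \cite[Theorem 4.4]{LS}. For summable correlations a bound of this kind is due to Stolz \cite{St}.

\begin{thm}\label{thm:l1}
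Let $S=\sum_{i,j}\Gamma_{ij}^2$. Then $\Pro(\langle Z\rangle\le1/4)\le\exp(-n^2/(200S))$.
\end{thm}

\begin{proof}
Put $\lambda=2S/n$. Split the spectral decomposition as $\Gamma=\Gamma'+\Gamma''$, where $\Gamma''$ carries the eigenvalues exceeding $\lambda$. Then $\operatorname{tr}\Gamma''\le S/\lambda=n/2$. Let $Z'$ be centered Gaussian with covariance $\Gamma'$. Since $0\le\Gamma'_{ii}\le1$,
\[
\E\langle Z'\rangle=\sqrt{\frac2\pi}\,\frac1n\sum_i\sqrt{\Gamma'_{ii}}\ge\sqrt{\frac2\pi}\,\frac{\operatorname{tr}\Gamma'}n\ge\frac1{\sqrt{2\pi}}>\frac14+\frac17.
\]
The map $g\mapsto\langle(\Gamma')^{1/2}g\rangle$ is $\sqrt{\lambda/n}$-Lipschitz. Anderson's inequality and concentration give
$\Pro(\langle Z\rangle\le1/4)\le\Pro(\langle Z'\rangle\le1/4)\le e^{-n/(98\lambda)}$.
\end{proof}

For the maximum, a comparable probability can be obtained at a higher level. The proof uses the packing idea of \cite{KL}, with sparse random shifts that are recovered by thresholding, as in the decoding of sparse superposition codes \cite{JB}. For the one-sided maximum under a uniform bound on the correlations, see \cite{LY}.

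\begin{thm}\label{thm:max}
Let $b\ge32$, and suppose that
\begin{equation}\label{eq:cosh}
\sum_{j\ne i}\big(\cosh(4b\Gamma_{ij})-1\big)\le\tfrac12be^b\qquad\text{for every }i.
\end{equation}
Then $\Pro(|Z|_\infty\le\sqrt b/8)\le\exp(-nbe^{-b}/4)$.
\end{thm}

\begin{proof}
Put $q=e^{-b}$, $t=\sqrt b/8$ and $B=[-t,t]^n$, and let $\mu$ be the law of $Z$. Let $\chi_1,\dots,\chi_n$ be independent, equal to $\pm1$ with probability $q/2$ each and to $0$ otherwise. In this proof, expectations are over $\chi$.

The variable $W_i=\sum_{j\ne i}\Gamma_{ij}\chi_j$ is independent of $\chi_i$, and \eqref{eq:cosh} gives
\[
\E e^{\pm4bW_i}=\prod_{j\ne i}\big(1+q(\cosh(4b\Gamma_{ij})-1)\big)\le e^{b/2}.
\]
So the event $E_i=\{|W_i|\ge1/4\}$ has probability at most $2\sqrt q$. Define
\[
f(\chi,z)=\sum_{i:\,|z_i|>2t}\Big(\frac b2|\chi_i|-\sqrt q\Big).
\]
For every fixed $z$ we have $\E e^{f(\chi,z)}\le1$, because $(1-q+\sqrt q)e^{-\sqrt q}\le1$.

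Let $z\in B+4t\Gamma\chi$. If $E_i$ does not occur, then $|z_i-4t\chi_i|<2t$, so $|z_i|>2t$ exactly when $\chi_i\ne0$. Therefore
\[
f(\chi,z)\ge f_*(\chi):=\sum_i\Big(\frac b2|\chi_i|\mathbf 1_{E_i^c}-\sqrt q\,\big(|\chi_i|+\mathbf 1_{E_i}\big)\Big).
\]
Since $b\sqrt q\le1$,
\[
\E f_*\ge n\Big(\frac b2q(1-2\sqrt q)-q^{3/2}-2q\Big)\ge nq\Big(\frac b2-4\Big).
\]
Also $\E\chi^\top\Gamma\chi=nq$. By \eqref{eq:CM} and Jensen's inequality,
\[
1\ge\E\int_{B+4t\Gamma\chi}e^{f(\chi,z)}\mu(\ud z)\ge\mu(B)\,\E e^{f_*(\chi)-8t^2\chi^\top\Gamma\chi}\ge\mu(B)\,e^{nq(3b/8-4)}.
\]
Finally $3b/8-4\ge b/4$.
\end{proof}

For $H\in(0,1)$ and $x>0$ define
\[
\Lambda(x)=\begin{cases}1,&H<3/4,\\ \log(e+x),&H=3/4,\\ (1+x)^{4H-3},&H>3/4,\end{cases}
\qquad\psi(x)=\frac x{\Lambda(x)},\qquad u(x)=\sqrt{1+\log\Lambda(x)}.
\]
The functions $\Lambda$ and $u$ are nondecreasing and at least $1$. With $\tau=\min\{1/2,4-4H\}$ we have $\Lambda(\lambda x)\le2\lambda^{1-\tau}\Lambda(x)$ for $\lambda\ge1$. Hence, for such $\lambda$,
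\begin{equation}\label{eq:reg}
\tfrac12\lambda^\tau\psi(x)\le\psi(\lambda x)\le\lambda\psi(x),\qquad u(\lambda x)^2\le u(x)^2+\log(2\lambda).
\end{equation}

\begin{cor}\label{cor:power}
Suppose that $|\Gamma_{ij}|\le\frac18|i-j|^{2H-2}$ for $i\ne j$, and let $N\ge n$ be real. Then both $\Pro(\langle Z\rangle\le1/4)$ and $\Pro(|Z|_\infty\le u(N)/8)$ are at most $\exp(-c_Hn/\Lambda(N))$, where $c_H>0$ depends only on $H$.
\end{cor}

\begin{proof}
We have $\sum_j\Gamma_{ij}^2\le C_H\Lambda(N)$ for every $i$, with $C_H\ge1$. The first bound thus follows from Theorem \ref{thm:l1}.

For the second, define $b\ge1$ by $e^b/b=A\Lambda(N)$, where $A=A(H)\ge64C_H$ is large enough to ensure $b\ge32$. The terms of \eqref{eq:cosh} with $4b|\Gamma_{ij}|\le1$ sum to at most $16b^2C_H\Lambda(N)\le be^b/4$. There are at most $2b^{1/(2-2H)}$ other terms, each at most $e^{b/2}$. For large $A$ their sum is also at most $be^b/4$. Theorem \ref{thm:max} applies, and $b\ge\log(A\Lambda(N))\ge u(N)^2$.
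\end{proof}

\section{Gaussian processes}\label{sec:gauss}

We recall \cite[Definition 3.1]{AV}, keeping track of the constant.

\begin{defn}\label{def:class}
Let $0<H\le\beta<1$ and $K\ge1$. A continuous centered Gaussian process $X$ on $[0,T]$ with $X_0=0$ is in $\X_K$ if $\sigma^2$ is $C^1$ and has a mixed derivative off the diagonal, and for $s\ne t$
\[
K^{-1}|t-s|^{2\beta}\le\sigma^2(s,t)\le K|t-s|^{2H},\qquad|\partial_s\partial_t\sigma^2(s,t)|\le K|t-s|^{2H-2}.
\]
The class $\X$ is the union of these classes over $K$.
\end{defn}

For $0\le\alpha<\beta$ put
\[
\kappa=\frac{1-\beta}{1-H}\in(0,1],\qquad\theta=\frac\kappa{\beta-\alpha},\qquad x=T\epsilon^{-\theta}.
\]
Our rates are
\[
\Phi_\alpha(\epsilon)=\psi\big(x\,u(x)^\theta\big),\qquad\Psi(\epsilon)=\psi\big(T\epsilon^{-\kappa/\beta}\big).
\]
For $T=1$ and $\epsilon\to0$, the orders of $\Phi_0$ and $\Psi$ are the two columns of the table in Theorem \ref{thm:intro}. The order of $\Phi_\alpha$ is the first column with $\gamma$ replaced by $\gamma\beta/(\beta-\alpha)$.

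\subsection{Upper bounds}

\begin{thm}\label{thm:upper}
Let $X\in\X_K$ and $0\le\alpha<\beta$. There is $c=c(H,\beta,\alpha,K)>0$, independent of $T$, such that for every process $a$ and every $\epsilon\in(0,1]$,
\begin{align}
\Pro\Big(\|y\|_{(\alpha)}\le\epsilon,\ \|a\|_\infty\le c\,\epsilon^{-\frac{1-\beta}{\beta-\alpha}}\Big)&\le2e^{-c\Phi_\alpha(\epsilon)},\label{eq:up1}\\
\Pro\Big(\|y\|_{L^1}\le\epsilon,\ \|a\|_{L^1}\le c\,\epsilon^{-\frac{1-\beta}{\beta}}\Big)&\le2e^{-c\Psi(\epsilon)}.\label{eq:up2}
\end{align}
\end{thm}

\begin{rmk}
For an unbounded drift one adds its tail, as in \eqref{eq:AV}. For instance,
\[
\Pro(\|y\|_\infty\le\epsilon)\le2e^{-c\Phi_0(\epsilon)}+\Pro\big(\|a\|_\infty>c\,\epsilon^{1-1/\beta}\big).
\]
Since $\|\cdot\|_{L^1}\le\|\cdot\|_{L^p}$, the bound \eqref{eq:up2} also holds with any $L^p$ norm, $p\ge1$.
\end{rmk}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
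For \eqref{eq:up1} let $U=u(x)$. For \eqref{eq:up2} let $\alpha=0$ and $U=1$. In both cases the claimed rate is $\psi(N)$, where $N=xU^\theta$. Set
\[
D=48\sqrt K,\qquad\delta=(D\epsilon/U)^{1/(\beta-\alpha)},\qquad\ell=M\delta^\kappa,\qquad d=\epsilon\delta^{\alpha-1},
\]
with $M=\max\{2D^{1/(\beta-\alpha)},(16K^2)^{1/(2-2H)}\}$. Since $\delta\le D^{1/(\beta-\alpha)}$, we have $\ell\ge2\delta$. Moreover,
\[
\frac T\ell=\frac N{MD^\theta},\qquad d\ge D^{-\frac{1-\alpha}{\beta-\alpha}}\,\epsilon^{-\frac{1-\beta}{\beta-\alpha}}.
\]
If $T/\ell<4$, then $\psi(N)\le4MD^\theta$ and the claims are trivial for small $c$. Otherwise let $n=\lfloor T/\ell\rfloor-1$. Then $n\ell+\delta\le T\le2n\ell$ and $N/(2MD^\theta)\le n\le N$.

Fix $s\in[0,\ell]$. Each coordinate of $\mathbf X^s$ has variance at least $\delta^{2\beta}/K$. The intervals belonging to coordinates $i\ne j$ are at distance at least $|i-j|\ell/2$. Their covariance is $-\frac12$ times a rectangular increment of $\sigma^2$. By the mean value theorem its modulus is at most
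\[
\tfrac12K\delta^2\big(|i-j|\ell/2\big)^{2H-2}\le2K\delta^2\big(|i-j|\ell\big)^{2H-2}.
\]
Let $Z$ be $\mathbf X^s$ with each coordinate divided by its standard deviation. As $\ell^{2H-2}=M^{2H-2}\delta^{2\beta-2}$, the correlations satisfy
\[
|\Gamma_{ij}|\le2K^2M^{2H-2}|i-j|^{2H-2}\le\tfrac18|i-j|^{2H-2}.
\]

In the first case, the event on the right in Theorem \ref{thm:gen1} implies
\[
|Z|_\infty\le3\sqrt K\epsilon\delta^{\alpha-\beta}=U/16\le u(N)/8.
\]
In the second, the event on the right in Theorem \ref{thm:gen2} implies $\langle Z\rangle\le12\sqrt K\epsilon\delta^{-\beta}=1/4$. Corollary \ref{cor:power} bounds either probability by $\exp(-c_H\psi(N)/(2MD^\theta))$.
\end{proof}

\subsection{Optimality}
In this subsection $T=1$. The constants $c,C$ depend only on $H$, $\beta$ and, where a norm is involved, on that norm.

\begin{thm}\label{thm:lower}
Let $(\|\cdot\|,\Xi)$ be either $(\|\cdot\|_{(\alpha)},\Phi_\alpha)$ with $0\le\alpha<\beta$, or $(\|\cdot\|_{L^p},\Psi)$ with $1\le p<\infty$. Write $\phi_X(\epsilon)=-\log\Pro(\|X\|\le\epsilon)$. There is $K_0=K_0(H,\beta)$ such that the following hold, each with a process $X\in\X_{K_0}$ having stationary increments.
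\begin{enumerate}
\item For every $\epsilon\in(0,1]$ there is $X$ with $\phi_X(\epsilon)\le C\,\Xi(\epsilon)$.
\item There is one $X$ such that, for all $\epsilon\in(0,1]$, we have $\phi_X(\epsilon)\le C\,\Xi(\epsilon)$ if $H<3/4$, and $\phi_X(\epsilon)\le C\,\Xi(\epsilon)\log^4(e/\epsilon)$ if $H\ge3/4$.
\item If $g(\epsilon)\to\infty$ as $\epsilon\to0$, there is one $X$ with
$\liminf_{\epsilon\to0}\phi_X(\epsilon)/(g(\epsilon)\Xi(\epsilon))=0$.
\end{enumerate}
\end{thm}

Theorem \ref{thm:intro} follows from Theorem \ref{thm:upper} and item 1, used with $a=0$.

The construction is in the spirit of Lifshits' example: we use as few random variables at each dyadic scale as the derivative bound permits. We rely on the following result of Andersson \cite[Lemma 1]{An}, a consequence of a character sum estimate of Katz \cite{Ka}. \emph{For every integer $d\ge2$ and prime power $q$ there are complex numbers $z_1,\dots,z_q$ of modulus one with $|\sum_kz_k^j|\le(d-1)\sqrt q$ for $1\le j\le q^d-2$.}

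For a measure $\nu$ on the circle $[0,1)$ write $\hat\nu(j)=\int e^{2\pi\ii j\lambda}\nu(\ud\lambda)$. Let $Q\ge2$ and $B\ge1$. Taking $d=\lceil B\rceil+1$ and a power of two $q\in[Q,2Q)$, we get a probability measure $\nu$ with
\begin{equation}\label{eq:flat}
\#\operatorname{supp}\nu\le2Q,\qquad|\hat\nu(j)|\le\lceil B\rceil Q^{-1/2}\quad(1\le|j|\le Q^B).
\end{equation}

\begin{lem}\label{lem:atoms}
For $L\ge1$ and $\omega\in(0,1]$ there is a probability measure $\nu$ on $[0,1)$ with
\[
\#\operatorname{supp}\nu\le C\omega^{-2}\psi(L),\qquad|\hat\nu(j)|\le C\omega|j|^{2H-2}\quad(1\le|j|\le L).
\]
If $H<3/4$, the factor $\omega^{-2}$ can be omitted.
\end{lem}

\begin{proof}
The uniform measure on $\lfloor L\rfloor+1$ equally spaced points has $\hat\nu(j)=0$ for $1\le|j|\le L$. This settles the case $H<3/4$, and also the case of bounded $L$. If $H>3/4$, use \eqref{eq:flat} with $Q=2\omega^{-2}L^{4-4H}$ and $B=1/(4-4H)$.

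Let $H=3/4$ and $4^{R-1}<L\le4^R$, with $R$ a large integer. For each integer $r$ with $R<r\le2R$, take $\nu_r$ from \eqref{eq:flat} with $Q=\omega^{-2}2^rR^{-2}$ and $B=3$. For large $R$ we have $Q^3\ge4^R$, so $|\hat\nu_r(j)|\le3\omega R2^{-r/2}$ for $1\le|j|\le4^R$. Let $\varrho_r$ be uniform on $\{i/(2\cdot4^R):0\le i<2^{2R-r}\}$. For the same $j$, summing a geometric progression gives
\[
|\hat\varrho_r(j)|\le\frac{2^{r-2R}}{|\sin(\pi j/(2\cdot4^R))|}\le\frac{2^r}{|j|}.
\]
Put $\nu=R^{-1}\sum_r\nu_r*\varrho_r$. Each summand has at most $2\omega^{-2}4^RR^{-2}$ atoms, so $\nu$ has at most $2\omega^{-2}4^R/R\le C\omega^{-2}\psi(L)$. Finally,
\[
|\hat\nu(j)|\le3\omega\sum_r2^{-r/2}\min\{1,2^r/|j|\}\le C\omega|j|^{-1/2}.\qedhere
\]
\end{proof}

Fix a smooth function $w\not\equiv0$ with $0\le w\le1$ and compact support in $(0,1)$. Let $(\omega_k)_{k\ge0}$ be weights in $(0,1]$ with $\sum_k\omega_k\le3$. Put $L_k=2^{k\kappa}\le2^k$, and let $\nu_k$ be given by Lemma \ref{lem:atoms} for $L_k$ and $\omega_k$. A rotation of $\nu_k$ does not change $|\hat\nu_k|$. By averaging over rotations we may therefore assume that
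\begin{equation}\label{eq:mass}
\int w\,\ud\nu_k\ge\int_0^1w(\lambda)\ud\lambda>0.
\end{equation}
With independent standard normal variables $\xi_{k,\lambda},\xi'_{k,\lambda}$, define
\[
V_k(s)=\sum_{\lambda\in\operatorname{supp}\nu_k}\sqrt{w(\lambda)\nu_k(\{\lambda\})}\,(\xi_{k,\lambda}+\ii\xi'_{k,\lambda})e^{\ii\lambda s},
\]
\begin{equation}\label{eq:X}
G_k(t)=\operatorname{Re}\big(e^{\ii2^kt}V_k(L_kt)\big),\qquad X_t=\sum_{k\ge0}2^{-k\beta}\big(G_k(t)-G_k(0)\big).
\end{equation}

We first record a tail estimate. For an interval $J$ of length one,
\[
S_{k,J}:=\sup_J\big(|V_k|+|V_k'|\big)\le\int_J\big(|V_k|+2|V_k'|+|V_k''|\big).
\]
The real and imaginary parts of $V_k(s)$, $V_k'(s)$ and $V_k''(s)$ are centered Gaussian with variance at most one. Jensen's inequality gives $\E\exp(cS_{k,J}^2)\le2$ with an absolute $c>0$. Hence, for an absolute constant $A$,
\begin{equation}\label{eq:tail}
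\Pro(S_{k,J}>Ar)\le\tfrac12e^{-r^2},\qquad r\ge1.
\end{equation}
By the Borel--Cantelli lemma $\|G_k\|_\infty=O(k)$ almost surely, so the series \eqref{eq:X} converges uniformly on $[0,1]$.

\begin{prop}\label{prop:member}
The process \eqref{eq:X} has stationary increments and belongs to $\X_{K_0}$, where $K_0=K_0(H,\beta)$ does not depend on the weights.
\end{prop}

\begin{proof}
The $G_k$ are independent and stationary. Thus $\sigma^2(s,t)=v(|t-s|)$, where $v=\sum_kv_k$ and
\[
v_k(h)=2\cdot4^{-k\beta}\int\big(1-\cos((2^k+L_k\lambda)h)\big)w(\lambda)\nu_k(\ud\lambda).
\]
Let $0<h\le1$. The frequencies $2^k+L_k\lambda$ lie in $[2^k,2^{k+1}]$, so
\[
v(h)\le C\sum_k4^{-k\beta}\min\{1,4^kh^2\}\le Ch^{2\beta}\le Ch^{2H}.
\]
For the index $k$ with $1/2<2^kh\le1$, the argument of the cosine lies in $[1/2,2]$. By \eqref{eq:mass}, $v(h)\ge v_k(h)\ge ch^{2\beta}$.

It remains to bound $v''$. Put $z=L_kh\le L_k$ and $w_k(\lambda)=(1+2^{-k}L_k\lambda)^2w(\lambda)$. Since $4^{k(1-\beta)}=L_k^{2-2H}$,
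\[
|v_k''(h)|\le2L_k^{2-2H}\Big|\int w_k(\lambda)e^{\ii z\lambda}\nu_k(\ud\lambda)\Big|=2L_k^{2-2H}\Big|\sum_{j\in\mathbb Z}c_j\hat\nu_k(j)\Big|,
\]
where $c_j=\int_0^1w_k(\lambda)e^{\ii(z-2\pi j)\lambda}\ud\lambda$. Integration by parts gives $|c_j|\le C(1+|z-2\pi j|)^{-4}$, uniformly in $k$. The terms with $j=0$ or $|j|>L_k$ therefore contribute at most $C(1+z)^{-2}$ to the sum. For $j\ne0$, the inequality $1+z\le(1+2\pi|j|)(1+|z-2\pi j|)$ implies
\[
|j|^{2H-2}\le C(1+z)^{2H-2}(1+|z-2\pi j|)^2.
\]
By Lemma \ref{lem:atoms}, the terms with $1\le|j|\le L_k$ contribute at most $C\omega_k(1+z)^{2H-2}$. Thus
\[
|v_k''(h)|\le CL_k^{2-2H}(1+L_kh)^{-2}+C\omega_kh^{2H-2}.
\]
The sequence $L_k$ is geometric and $0<2-2H<2$. So these bounds are summable locally uniformly on $(0,1]$, with sum at most $Ch^{2H-2}$. Hence $v\in C^2(0,1]$ and $|v''(h)|\le Ch^{2H-2}$.
\end{proof}

\begin{prop}\label{prop:ball}
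Let $(\|\cdot\|,\Xi)$ be as in Theorem \ref{thm:lower}. For each $\epsilon\in(0,1]$ there is an integer $m=m(\epsilon)$ with $0\le m\le C\log(e/\epsilon)$, not depending on the weights, that has the following property. If $\eta\in(0,1]$ and $\omega_k\ge\eta(1+|k-m|)^{-2}$ for all $k$, then the process \eqref{eq:X} satisfies $\phi_X(\epsilon)\le C\eta^{-2}\Xi(\epsilon)$. If $H<3/4$, the factor $\eta^{-2}$ can be omitted.
\end{prop}

\begin{proof}
In the $L^p$ case, put $\alpha=0$ and replace the function $u$ by the constant $1$ throughout this proof. Let $m\ge0$ be arbitrary for now.

\emph{Step 1.} We find seminorms $S_k$ of the vector $(\xi_{k,\lambda},\xi'_{k,\lambda})_\lambda$, numbers $r_k\le u(L_m)(1+|k-m|)^2$ and a constant $A$ such that
\begin{equation}\label{eq:step1}
\|X\|\le2\sum_k2^{-k(\beta-\alpha)}S_k,\qquad-\sum_k\log\Pro(S_k\le Ar_k)\le C\psi(L_m).
\end{equation}

For $\|\cdot\|_{(\alpha)}$ take $S_k=\sup_{[0,L_k]}(|V_k|+|V_k'|)$ and $r_k=u(L_m)+|k-m|$. On $[0,1]$ we have $|G_k|\le S_k$ and $|G_k'|\le2^kS_k$. Hence $|G_k(t)-G_k(s)|\le2S_k(2^k|t-s|)^\alpha$, which gives the first bound. Cover $[0,L_k]$ by $\lceil L_k\rceil$ unit intervals. The correlation inequality and \eqref{eq:tail} yield
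\[
-\log\Pro(S_k\le Ar_k)\le2L_ke^{-r_k^2}\le2\psi(L_m)\,2^{|k-m|}e^{-(k-m)^2},
\]
and the second bound follows.

For $L^p$ take $S_k=\|G_k-G_k(0)\|_{L^p}$ and $r_k=(1+|k-m|)^2$. Choose $A=A(p)$ with $\E S_k\le A/2$ for all $k$. Markov's inequality gives $-\log\Pro(S_k\le Ar_k)\le1/r_k$, and $\sum_k1/r_k\le3\le C\psi(L_m)$.

\emph{Step 2.} We shrink the levels below $m$. Let $\vartheta_k=\min\{1,2^{k-m}\}$ and $d_k=2\,\#\operatorname{supp}\nu_k$. As $S_k$ is a seminorm of a standard Gaussian vector in $\R^{d_k}$, a change of variables gives
\[
\Pro(S_k\le\vartheta_kAr_k)\ge\vartheta_k^{d_k}\,\Pro(S_k\le Ar_k).
\]
By Lemma \ref{lem:atoms} and \eqref{eq:reg},
\[
\sum_kd_k\log\frac1{\vartheta_k}\le C\eta^{-2}\psi(L_m)\sum_{k<m}(1+m-k)^52^{-\tau\kappa(m-k)}\le C\eta^{-2}\psi(L_m),
\]
with no factor $\eta^{-2}$ if $H<3/4$. Suppose that $S_k\le\vartheta_kAr_k$ for all $k$. Since $0<\beta-\alpha<1$, the first bound in \eqref{eq:step1} then gives $\|X\|\le C_*u(L_m)2^{-m(\beta-\alpha)}$ for a constant $C_*$. The levels are independent and $2^{-m(\beta-\alpha)}=L_m^{-1/\theta}$, so
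\begin{equation}\label{eq:step2}
\phi_X\big(C_*u(L_m)L_m^{-1/\theta}\big)\le C\eta^{-2}\psi(L_m).
\end{equation}

\emph{Step 3.} Let $x=\epsilon^{-\theta}$, and let $m\ge0$ be the least integer with $L_m\ge Dxu(x)^\theta$, where $D\ge1$ is a constant. Then $L_m\le2Dxu(x)^\theta$, so $m\le C\log(e/\epsilon)$. By \eqref{eq:reg},
\[
\psi(L_m)\le2D\,\Xi(\epsilon),\qquad u(L_m)^2\le\big(1+\theta+\log(4D)\big)u(x)^2.
\]
The radius in \eqref{eq:step2} is therefore at most $C_*(1+\theta+\log(4D))^{1/2}D^{-1/\theta}\epsilon$. This is at most $\epsilon$ when $D$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We apply Propositions \ref{prop:member} and \ref{prop:ball} with three choices of weights. Each takes values in $(0,1]$ and has sum at most $3$.

For item 1, take $\omega_k=(1+|k-m(\epsilon)|)^{-2}$ and $\eta=1$. For item 2, take $\omega_k=(1+k)^{-2}$, which allows $\eta=(1+m(\epsilon))^{-2}$ for every $\epsilon$. For item 3, choose $\epsilon_i\to0$ with $g(\epsilon_i)\ge8^i$, and put
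\[
\omega_k=\sum_{i\ge1}2^{-i}\big(1+|k-m(\epsilon_i)|\big)^{-2}.
\]
With $\eta=2^{-i}$ we get $\phi_X(\epsilon_i)\le C4^i\,\Xi(\epsilon_i)\le C2^{-i}g(\epsilon_i)\Xi(\epsilon_i)$.
\end{proof}

\begin{cor}
Let $T=1$. Every $X\in\mathcal X^{(H,H)}$ satisfies $\Pro(\|X\|_\infty\le\epsilon)\le2\exp(-c_X\epsilon^{-1/H})$ for some $c_X>0$ and all $\epsilon\in(0,1]$ if and only if $H<3/4$. For $H\ge3/4$ there are counterexamples with stationary increments.
\end{cor}

\begin{proof}
For $H<3/4$ use Theorem \ref{thm:upper}. Otherwise $g(\epsilon)=\epsilon^{-1/H}/\Phi_0(\epsilon)$ tends to infinity, and item 3 of Theorem \ref{thm:lower} applies.
\end{proof}

\subsection{Examples}
Again let $T=1$. Denote by $B^H$ a fractional Brownian motion of index $H$.

\begin{exm}[the size of the drift]\label{ex:drift}
Take $X=B^\beta$, which belongs to $\X_2$. Let $-a$ be the derivative of the piecewise linear interpolation of $X$ at the points $i/n$. On each cell, $y$ is a time-rescaled copy of $n^{-\beta}(B^\beta_t-tB^\beta_1)$, and $a$ is a centered normal variable with standard deviation $n^{1-\beta}$. Hence
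\[
\E\|y\|_{L^1}\le Cn^{-\beta},\qquad\E\|a\|_{L^1}\le Cn^{1-\beta}.
\]
By Gaussian tails and a union bound, the same holds for the supremum norms with an extra factor $\sqrt{\log(2n)}$. Choose $n$ of order $\epsilon^{-1/\beta}$. By Markov's inequality, with probability at least $3/4$,
\[
\|y\|_{L^1}\le\epsilon\quad\text{and}\quad\|a\|_{L^1}\le C\epsilon^{1-1/\beta}.
\]
With $n$ of order $(\epsilon^{-2}\log(e/\epsilon))^{1/(2\beta)}$ we get instead, with probability at least $3/4$,
\[
\|y\|_\infty\le\epsilon\quad\text{and}\quad\|a\|_\infty\le C\epsilon^{1-1/\beta}\log^{1/(2\beta)}(e/\epsilon).
\]
So the drift threshold in \eqref{eq:up2} is optimal up to a constant, and the power of $\epsilon$ in \eqref{eq:up1} is optimal for $\alpha=0$. The example also shows that the larger threshold $\frac14\epsilon^{(\beta-2)/\beta}$ printed in \cite[Theorem 3.4]{AV} cannot hold. The power that their argument yields is $(\beta-1)/\beta$, as in \cite[Section 2.4]{AV}.
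\end{exm}

\begin{exm}[the limit of two-sided concentration]\label{ex:limit}
Let $X=B^H$ with $H>1/2$. We claim that, for all admissible $p,N,\delta,I$, the first term in \eqref{eq:AV} is at least $\exp(-\epsilon^{-(2-2H)/H-o(1)})$.

Put $r=C\delta^H\sqrt{\log(2/\delta)}$, with $C$ so large that all $N$ increments lie in $[-r,r]$ with probability at least $1/2$. If $IN^{-1/p}\ge4r/3$, this event implies $|\mathbf X|_p\le3I/4$, and the claim holds. Otherwise $r\ge3\epsilon$, so $\delta\ge\epsilon^{1/H+o(1)}$. The function $t\mapsto t$ lies in the Cameron--Martin space of $B^H$ on $[0,1]$. Shifting by $3rt/\delta$ shows that all increments lie in $[2r,4r]$ with probability at least $\frac12\exp(-Cr^2/\delta^2)$. On that event $|\mathbf X|_p\ge5I/4$. Since $r^2/\delta^2\le\epsilon^{-(2-2H)/H-o(1)}$, the claim follows.

Thus \eqref{eq:AV} cannot give an exponent above $(2-2H)/H$, whereas Theorem \ref{thm:upper} gives $\min\{1,4-4H\}/H$ on the whole class $\mathcal X^{(H,H)}$. For $B^H$ itself the true exponent is known to be $1/H$ for every $H$ \cite{LS}.
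\end{exm}

\section{Application to equations with additive noise}\label{sec:app}

Theorem \ref{thm:upper} requires control of the drift only on the event where $y$ is small. This is convenient for equations
\begin{equation}\label{eq:sde}
y_t=X_t+\int_0^tF(s,y_s)\ud s,\qquad t\in[0,T],
\end{equation}
with a measurable function $F$. Neither uniqueness, adaptedness nor a Girsanov theorem is needed.

\begin{cor}
Let $X\in\X$, and let $y$ be any jointly measurable pathwise solution of \eqref{eq:sde}. There is $c>0$ such that the following hold for all sufficiently small $\epsilon$.
\begin{enumerate}
\item If $F$ is bounded on $[0,T]\times[-1,1]$, then $\Pro(\|y\|_\infty\le\epsilon)\le2e^{-c\Phi_0(\epsilon)}$.
\item If $|F(s,z)|\le f(s)+M|z|$ with $f\in L^1[0,T]$ and $M<\infty$, then $\Pro(\|y\|_{L^1}\le\epsilon)\le2e^{-c\Psi(\epsilon)}$.
\end{enumerate}
\end{cor}

\begin{proof}
Put $a_s=F(s,y_s)$ and let $\epsilon\le1$. On the event in item 1, $\|a\|_\infty$ is bounded by a constant. On the event in item 2, $\|a\|_{L^1}\le\|f\|_{L^1}+M$. For small $\epsilon$ both bounds are below $c\,\epsilon^{1-1/\beta}$, and Theorem \ref{thm:upper} applies.
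\end{proof}

\end{document}
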